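# Ignoring Noise Changes the Runtime Exponent of Evolutionary Algorithms on Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, the $(1+1)$ evolutionary algorithm needs time $\Theta(n\log n)$ on every linear function with positive weights. Antipov and Doerr showed that on LeadingOnes a small constant amount of noise costs only a constant factor, provided that solutions are never re-evaluated. We ask whether all linear functions stay equally easy when noise is ignored in this way.

They do not. With mutation rate $\chi/n$ and bitwise noise rate $q/n$, the expected runtime on BinVal is $n^{1+q/\chi+o(1)}$ for all constants $\chi,q>0$. A typical run has a strictly smaller exponent, which we determine together with the polynomial tail of the runtime. Every linear function with pairwise distinct weights needs expected time $n^{1+\Omega(1)}$, whereas OneMax is solved in time $O(n\log n)$ for small constant $q$. Finally, constant noise moves the best mutation rate for BinVal from $1/n$ to $\Theta(\sqrt{\log n}/n)$.

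## 1 Introduction

An elitist evolutionary algorithm (EA) with a noisy objective can evaluate its parent anew for each comparison, or it can keep the first value it saw. With re-evaluations, the $(1+1)$ EA needs super-polynomial time on OneMax and LeadingOnes even at some vanishing noise levels [GK16, Sud21].

Keeping the first value can work much better. Qian, Yu and Zhou [QYZ13] proved the bound $O(n^2+n/(1-p))$ for OneMax under one-bit noise of probability $p$. The work closest to ours is by Antipov and Doerr [AD25]. They proved that the runtime on LeadingOnes remains $O(n^2)$ under bitwise noise of rate $q/n$, for constants $q$ up to about $0.39$. They explain this by the ease with which mutation catches up with an overestimated value, and they expect similar behavior on other benchmarks.

Linear functions are a natural test of this explanation, because without noise their weights do not matter. The expected runtime with mutation rate $\chi/n$ is $(1\pm o(1))\frac{e^\chi}{\chi}n\ln n$ for all positive weights [DJW02, Wit13]. To our knowledge, it has not been asked whether this uniformity survives when noise is ignored.

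*Our contribution:* We show that it fails for arbitrarily weak constant noise.

- Every linear function with distinct weights needs expected time $n^{1+\Omega(1)}$, while OneMax takes $O(n\log n)$ if $q<\chi e^{-\chi}$ (Theorem 4).
- On BinVal the expected runtime is $n^{1+q/\chi+o(1)}$. We also find the exact exponents of the typical runtime and of the tail (Theorem 5). For $\chi=q=1$, the mean is $n^{2+o(1)}$ and a typical run takes $n^{5/3+o(1)}$ iterations.
- With $\chi=\Theta(\sqrt{\log n})$, a typical run on BinVal takes $n\exp(\Theta(\sqrt{\log n}))$ iterations. This beats every constant $\chi$ by a polynomial factor, and all other growth rates of $\chi$ are worse (Theorem 10).

The cause is that one overestimate can be replaced by a slightly larger one before mutation catches up. The stored values then form a sequence of records, and waiting times for records are known to be heavy-tailed [Cha52]. Overvalued elitist solutions have also been studied for evolution strategies [AB02] and ant colony optimizers [ST12], and a related ratchet effect occurs under frozen noise [LS24].

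## 2 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, and $x\oplus S$ for the bit string $x$ with the positions in $S$ flipped. The *zeros* of $x$ are the positions $i$ with $x_i=0$.

### 2.1 Linear Functions and Prior Noise

A linear function is $f(x)=\sum_{i=1}^n w_ix_i$ with all $w_i>0$. OneMax has $w_i=1$. BinVal has $w_i=2^{n-i}$ and so orders strings lexicographically. Inequalities between strings refer to this order.

Under *bitwise noise*, evaluating $y$ returns $f(y\oplus V)$, where $V$ contains each position independently with probability $\sigma=q/n$. Throughout, $q>0$ is a constant.

### 2.2 The $(1+1)$ EA

We study the algorithm of [AD25]. Its *state* is a pair $(x,z)$, where $x$ is the parent and $z$ is the noisy copy of $x$ whose value is stored. Initially $x$ is uniformly random and $z=x\oplus V$.

In each iteration, a set $U$ is drawn that contains each position independently with probability $p=\chi/n$. The offspring is $y=x\oplus U$, and its noisy copy is $z'=y\oplus V$ with a fresh $V$. If $f(z')\ge f(z)$, the offspring is *accepted* and the state becomes $(y,z')$.

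The *runtime* $T$ is the number of iterations until the state is $(1^n,1^n)$. This state can be reached from any other in one iteration, so $E[T]<\infty$.

Let $W=U\triangle V$, so that $z'=x\oplus W$, and put
$$\rho=p(1-\sigma)+\sigma(1-p),\quad \theta=\frac{\sigma(1-p)}{\rho},\quad \varepsilon=\frac{p\sigma}{1-\rho},\quad \Gamma=(1-\rho)^{-n},\quad \Lambda=e^\chi\ln n .$$
Each position lies in $W$ independently with probability $\rho$, and acceptance depends only on $W$. Given $W$, the positions behave independently as follows.

- A position in $W$ lies only in $V$ with probability $\theta$, and otherwise only in $U$.
- A position outside $W$ lies in both sets with probability $\varepsilon$, and otherwise in neither.

This way of dividing the flips between noise and mutation also underlies [AD25, Lemma 10].

The *acceptance probability* of a state is $a(x,z)=\Pr[f(x\oplus W)\ge f(z)]$. A *stay* in a state lasts until the next acceptance, so its length is geometric with mean $1/a(x,z)$.

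Unless stated otherwise, $\chi=\Omega(1)$, $\chi=o(\log n)$, and $n$ is sufficiently large. Then
$$p\le\rho=\Theta(\chi/n),\quad \theta=\tfrac{q}{\chi+q}+O(\chi/n),\quad 1-\theta=\Omega(1),\quad \varepsilon\le2\rho^2,\quad \Gamma=\Theta(e^\chi),\quad \Lambda=n^{o(1)} .$$

### 2.3 Auxiliary Tools

**Theorem 1** (Multiplicative drift [DJW12]). *Let $(X_k)$ take values in $[0..n]$. Suppose that, given any history, $E[X_k-X_{k+1}]\ge\lambda X_k$, where $\lambda>0$. Then the expected time to reach $0$ is at most $(1+\ln n)/\lambda$.*

The next lemma says that a fresh evaluation rarely produces a value that is hard to match.

**Lemma 2.** *For every function $f$, string $y$, set $S$ and $v>0$,*
$$\Pr[V=S]\le(1-p)^{-n}\theta^{|S|}\Pr[W=S]\tag{1}$$
*and $\Pr[a(y,y\oplus V)\le v]\le\Gamma v$. If $v\le\rho^j/\Gamma$, the last bound improves to $\Gamma\theta^jv$. The same bounds hold for strings shorter than $n$, with $p$ and $\sigma$ unchanged.*

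*Proof.* We have $(1-p)^n\Pr[V=S]\le\Pr[U=\emptyset,\,W=S]\le\theta^{|S|}\Pr[W=S]$, which is (1).

Let $\mathcal F=\{S: a(y,y\oplus S)\le v\}$. If $\mathcal F$ is non-empty, choose $S_0\in\mathcal F$ minimizing $f(y\oplus S_0)$. Then $\Pr[W\in\mathcal F]\le a(y,y\oplus S_0)\le v$, and summing (1) over $\mathcal F$ gives the bound $\Gamma v$.

Each $S\in\mathcal F$ satisfies $\rho^{|S|}/\Gamma\le\Pr[W=S]\le v$. Hence $v\le\rho^j/\Gamma$ forces $|S|\ge j$, which gives the extra factor $\theta^j$. ∎

**Lemma 3.** *Let $\mathcal D$ be a set of states such that, for every $y$,*
$$E\left[\frac{\mathbf 1\{(y,y\oplus V)\in\mathcal D\}}{a(y,y\oplus V)}\right]\le\eta .$$
*Then in expectation at most $\eta(E[T]+1)$ of the first $T$ iterations begin in $\mathcal D$.*

*Proof.* Each stay is started by the initial evaluation or by an evaluation in one of the first $T$ iterations. Given the past and $y$, an evaluation starts a stay in $\mathcal D$ of expected length at most $\eta$. Summing over the evaluations gives the claim. ∎

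## 3 Runtime Analysis

### 3.1 Equal Weights and Distinct Weights

We begin with a short argument showing that ties between weights decide the order of the runtime.

**Theorem 4.** *Let $\chi,q>0$ be constants.*

1. *On every linear function with pairwise distinct weights, $E[T]=\Omega(n^{1+c/2})$, where $c=\frac{q}{\chi+q}e^{-(\chi+q)}$.*
2. *On OneMax, $E[T]=O(n\log n)$ if $q<\chi e^{-\chi}$.*

*Proof.* (1) We may assume $E[T]\le n^2$. Let $K=\lfloor\rho^{-1/2}\rfloor$, and list the zeros of the parent $x$ as $h_1,h_2,\dots$ by decreasing weight. For $i\in[1..K]$, let $\mathcal S_i$ be the set of states in which $x$ has between $i$ and $K$ zeros and $f(z)\le f(x\oplus\{h_i\})$. Let $T_i$ be the expected number of the first $T$ iterations that begin in $\mathcal S_i$.

We have $\mathcal S_{i+1}\subseteq\mathcal S_i$. From a state in $\mathcal S_{i+1}$, the outcome $U=\emptyset$, $V=\{h_i\}$ is accepted. It has probability $\alpha\rho$ with $\alpha=c+O(1/n)$. It leads to the state $(x,x\oplus\{h_i\})$, which lies in $\mathcal S_i\setminus\mathcal S_{i+1}$ because the weights are distinct.

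In that state, acceptance requires $W$ to contain one of $h_1,\dots,h_i$ or at least two zeros of $x$. So its acceptance probability is at most $i\rho+K^2\rho^2\le(i+1)\rho$. It follows that
$$T_i\ge T_{i+1}\Big(1+\frac{\alpha}{i+1}\Big)\ge T_{i+1}\Big(\frac{i+2}{i+1}\Big)^{\alpha},$$
and hence $T_i\le(2/(i+1))^\alpha E[T]$.

Let $R$ count the zeros flipped by accepted mutations in those of the first $T$ iterations whose parent has at most $K$ zeros. Outside $\mathcal S_i$, such a flip of $h_i$ can be accepted only if $W$ contains another zero of $x$. Therefore
$$E[R]\le p\sum_{i=1}^KT_i+p\rho K^2E[T]=O(pK^{1-\alpha})\,E[T].$$
On the other hand, $R\ge K/2$ unless the initial parent has at most $K$ zeros or one of the first $T$ iterations has $|U|>K/2$. Since $E[T]\le n^2$, these exceptions have probability $o(1)$. Thus $E[T]=\Omega(K^\alpha/p)=\Omega(n^{1+c/2})$.

(2) Fix $y$ and $j\ge1$. All sets $S$ with $f(y\oplus S)=f(y)+j$ have $|S|\ge j$. They share one value of $a(y,y\oplus S)$, which is at least the probability that $W$ is one of them. By (1), Lemma 3 therefore applies to $\mathcal D=\{(x,z):f(z)>f(x)\}$ with
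$$\eta=(1-p)^{-n}\sum_{j\ge1}\theta^j=\frac{qe^\chi}{\chi}+o(1)=1-\Omega(1).$$
In a non-final state outside $\mathcal D$, the string $z$ has $k\ge1$ zeros. The stored value then increases with probability at least $\min(1,k\rho)/\Gamma$: use $W=\emptyset$ if $f(x)>f(z)$, and a single zero of $x$ otherwise. The stored value never decreases, so
$$E[T]\le\eta(E[T]+1)+\sum_{k=1}^n\frac{\Gamma}{\min(1,k\rho)} .$$
The sum is $O(n\log n)$, which proves the claim. ∎

### 3.2 The Exact Exponents for BinVal

For $\beta\ge0$ define
$$\psi(\beta)=\int_0^\beta\theta^{\lceil s\rceil}\,ds .$$
This function has slope $\theta^j$ on $[j-1,j]$. For constant $\chi$, replacing $\theta$ by its limit $q/(\chi+q)$ changes $\psi$ by $O(1/n)$. We make this replacement in the following statement, which is our main result.

**Theorem 5.** *Let $\chi,q>0$ be constants, and let $\beta^*$ be the unique solution of $\beta=1+\psi(\beta)$. On BinVal, the following hold.*

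1. *$E[T]=n^{1+q/\chi+o(1)}$.*
2. *$T=n^{\beta^*+o(1)}$ with probability $1-o(1)$.*
3. *$\Pr[T\ge n^\beta]=n^{1+\psi(\beta)-\beta+o(1)}$ for every constant $\beta\ge\beta^*$.*

Since $\psi$ increases strictly to $\theta/(1-\theta)=q/\chi$, we always have $1<\beta^*<1+q/\chi$. If $\theta+\theta^2\le1$, then $\beta^*=1+\theta/(1-\theta^2)$.

The idea of the proof is as follows. While the acceptance probability lies between $n^{-j}$ and $n^{-j+1}$, an acceptance needs $j$ suitable flips. With probability $\theta^j$ they all come from the noise, and then the acceptance probability shrinks by a roughly uniform random factor. This range contributes a factor $n^{\theta^j}$ to the expected runtime, and the product over all $j$ is $n^{q/\chi}$.

From now on $f$ is BinVal. We call an accepted iteration a *step*. The states after $0,1,2,\dots$ steps form a Markov chain whose transitions are iterations conditioned on acceptance. Let $a_k$ be the acceptance probability after $k$ steps, and let $N$ be the number of steps until $(1^n,1^n)$ is reached. A state is *clean* if $x=z$. Clean states have acceptance probability at least $1/\Gamma$.

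We first show that few steps are needed. Treating the bits in blocks is a standard device for linear functions, see [DJW02, DG13].

**Lemma 6.** *From any state, a clean state is reached in $O(\log n)$ expected steps. Moreover, $E[N]=O(n\log n)$.*

*Proof.* All probabilities refer to steps, and primes mark values after the step.

Let $D$ be the Hamming distance between $x$ and $z$. Partition the strings $z'\ge z$ by the first position, if any, in which they differ from $z$. Conditioning on one class fixes $W$ up to that position, where it has at most $D+1$ elements, and leaves later positions unconditioned. Hence $E|W|\le D+1+\rho n$. As $\theta\rho n\le q$,
$$E[D']\le\theta E|W|+n\varepsilon\le\theta D+O(1).$$
So $E[D]=O(1)$ after $O(\log n)$ steps. By Jensen's inequality, the following step has $V=\emptyset$ with probability at least $(1-\varepsilon)^n(1-\theta)^{O(1)+\rho n}$. This is $\Omega(1)$, because $(1-\theta)^{\rho n}\ge e^{-q/(1-\theta)}$. Repeating the argument gives the first claim.

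For the second claim, cut $[1..n]$ into $O(\rho n)$ intervals of length at most $L=\lfloor(1-\theta)/(6\rho)\rfloor$. The first zero of $z$ never moves left. Consider the phase in which it lies in the interval $B$.

Let $Z$ be the set of zeros of $x$ in $B$. Let $\Phi\ge1$ be the number of positions in $B$ that are zeros of $x$ or of $z$. Put $W_0=|W\cap Z|$ and $W_1=|W\cap(B\setminus Z)|$. A position of $Z$ counts in $\Phi'$ unless it lies in $U\setminus V$. A position of $B\setminus Z$ counts only if it lies in $U\cup V$. Thus
$$E[\Phi-\Phi']\ge\Phi-|Z|+(1-\theta)E[W_0]-E[W_1]-\varepsilon L.\tag{2}$$
Acceptance is monotone in every bit of $z'$. So a zero of $x$ lies in $W$ with probability at least $\rho$. Any other position lies in $W$ with probability at most $\rho$, even when we also condition on a given zero lying in $W$. This yields
$$E[W_0]\ge\rho|Z|,\qquad E[W_1]\le\rho L,\qquad E[W_0W_1]\le\rho L\,E[W_0].$$

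If $\Phi>|Z|$, then (2) is at least $(1-\theta)\rho\Phi$, since $(\rho+\varepsilon)L\le1/3$.

If $\Phi=|Z|$, then on $B$ the string $z$ has a one wherever $x$ does, and before $B$ it has only ones. An accepted $W$ that meets $B$ must therefore meet $Z$, so $W_1\le W_0W_1$. Then (2) is at least
$$(1-\theta-\rho L)\rho\Phi-2\rho^2L\ge(1-\theta)\rho\Phi/2 .$$

By Theorem 1, with $\Phi$ set to zero when the phase ends, each phase takes $O(\rho^{-1}\log n)$ expected steps. So $z=1^n$ after $O(n\log n)$ expected steps, and the next clean state is $(1^n,1^n)$. ∎

We now describe the states with a small acceptance probability. Fix an integer $J\ge0$, and put $\delta=\rho^{J+1}$ and $\gamma=\theta^{J+1}$. Let $x^J$ be $x$ with its first $J$ zeros set to one, or all of them if there are fewer. Let $h_1<h_2<\cdots$ be the remaining zeros.

Let $C_i$ be the family of sets whose intersection with $[1..h_i]$ consists exactly of the first $J$ zeros and $h_i$. These families partition the sets $S$ with $x\oplus S>x^J$, and a smaller index gives larger strings. Put
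$$\omega_i=\Pr[W\in C_i]=\delta(1-\rho)^{h_i-J-1},\qquad A_i=\omega_1+\dots+\omega_i .$$
Then $\delta\ge\omega_1\ge\omega_2\ge\dots\ge\delta/\Gamma$ and $A_i\le\rho^J$.

A state has *rank* $k$ if $z=x\oplus S$ for some $S\in C_k$. Its acceptance probability then lies in $[A_{k-1},A_k]$. A state without a rank has $z\le x^J$, so its acceptance probability is at least $\rho^J/\Gamma$. Clean states have no rank.

A step from a ranked state is a *record* if $W\in C_i$ and $U\cap[1..h_i]=\emptyset$ for some $i$. Given any $W\in C_i$, the second condition holds with probability between $\gamma':=\gamma(1-\varepsilon)^n$ and $\gamma$. Such a record leads to rank $i$ and preserves $\omega_1,\dots,\omega_i$.

We say that *records reach $t$* from a state if zero or more consecutive records lead from it to an acceptance probability of at most $t$.

**Lemma 7.** *Consider a state with acceptance probability $a$. Let $a'$ be the acceptance probability after the next step, and let $t\ge\delta$.*

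1. *If $a>\delta$, the probability that the next step is not a record and has $a'\le t$ is at most $4\Gamma^2t/\max(a,\rho^J)$.*
2. *Records reach $t$ with probability at most $(3t/a)^{1-\gamma}$.*
3. *If the state has a rank and $t\le\rho^J$, records reach $t$ with probability at least $\frac\gamma6(t/\rho^J)^{1-\gamma}$.*

*Proof.* (1) If the state has no rank, Lemma 2 gives the bound $\Gamma t/a\le\Gamma^2t/\max(a,\rho^J)$.

Suppose it has rank $k$. Acceptance implies $W\in C_1\cup\dots\cup C_k$, an event of probability $A_k\le a+\delta\le2a$. So it suffices to prove the bound $2\Gamma^2t/\rho^J$ for an iteration conditioned only on $W\in C_i$.

Under this condition, $U\cap V$ meets $[1..h_i]$ with probability at most $2n\rho^2\le\Gamma\rho\le\Gamma t/\rho^J$. Suppose this does not happen, but $U$ meets $[1..h_i]$. Then $y$ and $z'$ differ in at most $J$ of the first $h_i$ positions. Hence $a(y,z')\ge b\rho^J/\Gamma$, where $b$ is the acceptance probability of the suffixes of $y$ and $z'$ after $h_i$. The noise on this suffix is unconditioned. By Lemma 2, $b\le\Gamma t/\rho^J$ has probability at most $\Gamma^2t/\rho^J$. Adding the two bounds proves (1).

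(2) Let $g(s)=(s+2\delta)^{\gamma-1}$. Consider a ranked state with $a>\delta$. A record to rank $i$ gives
$$g(a')\le g(A_{i-1})\le(s+\delta)^{\gamma-1}\quad\text{for all }s\in[A_{i-1},A_i].$$
Therefore
$$E[g(a')\mathbf 1\{\text{record}\}]\le\frac\gamma a\int_0^a(s+\delta)^{\gamma-1}ds=\frac{(a+\delta)^\gamma-\delta^\gamma}{a}.$$
Put $u=a/\delta\ge1$ and $\eta=1-\gamma$. The right side divided by $g(a)$ equals
$$\frac{(u+1)\big(1+\frac1{u+1}\big)^\eta-(u+2)^\eta}{u}\le\frac{u+1+\eta-3^\eta}{u}\le1 .$$
So $g(a_k)$, set to zero at the first non-record and stopped once $a_k\le t$, is a supermartingale. It starts below $a^{\gamma-1}$, and it ends at a value of at least $(3t)^{\gamma-1}$ if records reach $t$. This gives (2).

(3) Let $k$ be the rank. If $A_k\le t$, there is nothing to prove. Otherwise let $j<k$ be maximal with $A_j\le t$. Then $j\ge1$ and $A_j\ge A_{j+1}/2>t/2$.

From rank $l$, a record leads to each rank $i<l$ with probability at least $\gamma'\omega_i/A_l$. By induction, records reach $t$ from rank $l$ with probability at least $\pi_l$, where
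$$\pi_l=1\ \ (l\le j),\qquad A_l\pi_l=\gamma'\sum_{i<l}\omega_i\pi_i\ \ (l>j).$$
We have $A_{j+1}\pi_{j+1}=\gamma'A_j$. For $l>j$, Bernoulli's inequality and $\omega_l\ge\omega_{l+1}$ give
$$A_{l+1}\pi_{l+1}=A_l\pi_l\Big(1+\frac{\gamma'\omega_l}{A_l}\Big)\ge A_l\pi_l\Big(\frac{A_{l+1}}{A_l}\Big)^{\gamma'}.$$
Thus $\pi_k\ge\frac{\gamma'}2(A_j/A_k)^{1-\gamma'}\ge\frac{\gamma'}4(t/\rho^J)^{1-\gamma'}$. The claim follows from $\gamma'=(1-o(1))\gamma$ and $(t/\rho^J)^{\gamma-\gamma'}\ge\rho^{n\varepsilon}=1-o(1)$. ∎

For the upper bounds we use the truncated runtime
$$M(t)=1+E\Big[\sum_{k<N}\frac1{\max(a_k,t)}\Big].$$
Truncating every stay at length $1/t$ shows that
$$E[\min(T,1/t)]\le M(t).\tag{3}$$

**Lemma 8.** *For large $n$ and all $\beta\ge0$, we have $M(\rho^\beta)\le\Lambda^{4(\beta+2)}\,n\rho^{-\psi(\beta)}$.*

*Proof.* Fix $J$ and $t\in[\rho^{J+1},\rho^J]$. Let $H(t)$ be the expected number of $k<N$ with $a_k\le t$. We claim that, with a constant independent of $J$,
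$$H(t)\le O(\Gamma^2\log^2n)\,t\,(\rho^J/t)^\gamma M(\rho^J).\tag{4}$$
If $t\ge1/\Gamma$, then $J=0$, and $H(t)\le M(1)$ suffices. So let $t<1/\Gamma$. Then every clean state has acceptance probability above $t$.

Call $k<N$ an *entry* if it is the first index with $a_k\le t$ since the last clean state, or since the start if there has been none. Every index counted by $H(t)$ lies between an entry and the next clean state. By Lemma 6, $H(t)$ is at most $O(\log n)$ times the expected number of entries.

For an entry $k$, let $k_0\le k$ be minimal such that all steps between states $k_0$ and $k$ are records. Then $a_{k_0}\le\rho^J$, and records reach $t$ from state $k_0$. None of the states $k_0,\dots,k$ is clean. This has two consequences:

- Different entries have different $k_0$.
- Either $k_0=0$, or state $k_0$ arises by a non-record from a state with $a_{k_0-1}>t\ge\delta$.

We bound the probability that a given index $k_0\ge1$ has these properties, conditional on the history up to state $k_0-1<N$. Put $b=4\Gamma^2/\max(a_{k_0-1},\rho^J)$. Distinguish the cases $a_{k_0}\le t$ and $a_{k_0}\in(2^it,2^{i+1}t]$. By Lemma 7(1) and (2), the probability is at most
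$$bt+\sum_{i\ge0:\ 2^it<\rho^J}b\,2^{i+1}t\cdot3\cdot2^{-i(1-\gamma)}=O(\log n)\,bt\,(\rho^J/t)^\gamma .$$
For $k_0=0$ the same bound holds with $b=\Gamma$, by Lemma 2. The expected sum of the values $b$ is at most $4\Gamma^2M(\rho^J)$, which proves (4).

From (4) we obtain
$$M(t)=M(\rho^J)+\int_t^{\rho^J}\frac{H(v)}{v^2}\,dv\le O(\Gamma^2\log^3n)\,(\rho^J/t)^\gamma M(\rho^J).$$
For large $n$ the leading factor is at most $\Lambda^4$. Also $M(1)\le\Lambda^4n$ by Lemma 6. Applying the inequality for $J=0,\dots,\lceil\beta\rceil-1$ finishes the proof. ∎

The last lemma gives the matching lower bound.

**Lemma 9.** *For every constant $\beta_0$ there is a constant $\kappa$ such that the following holds for $0<\beta\le\beta_0$. The probability that some $k<N$ has $a_k\le\rho^\beta$ is at least*
$$1-\exp\big(-\Lambda^{-\kappa}n\rho^{\beta-\psi(\beta)}\big)-n^{-\omega(1)}.$$

*Proof.* Call a state a *target* if its acceptance probability is at most $\rho^\beta$ or its parent has fewer than $n/3$ zeros. We describe an attempt to reach a target from an arbitrary state.

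The attempt has stages $J=0,\dots,\lceil\beta\rceil-1$. Stage $J$ begins with acceptance probability $a\le\rho^J$. If this state is a target, we stop. Otherwise the stage aims at an acceptance probability of at most $t_J=\max(\rho^\beta,\rho^{J+1})$.

If the state has no rank with respect to $J$, then every $W\in\bigcup_iC_i$ is accepted. If $W\in C_i$ and $U$ avoids $[1..h_i]$, the new state has a rank. So one step produces a ranked state with probability at least
$$\gamma'\,\frac{(n/3-J)\,\delta/\Gamma}{\rho^J}\ge\Lambda^{-O(1)},$$
where we used $\theta=\Omega(1/\chi)$.

From a ranked state, records reach $t_J$ with probability at least $\frac\gamma6(t_J/\rho^J)^{1-\gamma}$, by Lemma 7(3). More than $\ln^2n$ consecutive records occur with probability at most $\theta^{\ln^2n}=n^{-\omega(1)}$. Limiting the stage to $1+\ln^2n$ steps therefore costs at most a factor of two.

Multiplying over the stages, from any state a target is reached within $\ln^3n$ steps with probability at least $\Lambda^{-O(1)}\rho^{\beta-\psi(\beta)}$. The first $n/\ln^3n$ steps allow $\Omega(n/\ln^6n)$ attempts. So for a suitable $\kappa$, they contain no target with probability at most $\exp(-\Lambda^{-\kappa}n\rho^{\beta-\psi(\beta)})$.

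The initial parent has at least $0.4n$ zeros with probability $1-e^{-\Omega(n)}$. A step from a non-target has $|U|>\ln^2n$ with probability at most $\rho^{-\beta}(e\chi/\ln^2n)^{\ln^2n}=n^{-\omega(1)}$. Hence, except with probability $n^{-\omega(1)}$, every parent up to and including the first target in these steps has at least $0.4n-n/\ln n\ge n/3$ zeros. That target then has an index below $N$ and an acceptance probability of at most $\rho^\beta$. ∎

*Proof of Theorem 5.* Fix $\beta>0$. We have $n^{-\beta}=\rho^{\beta+o(1)}$, and $\psi$ is 1-Lipschitz. So (3), Lemma 8 and Markov's inequality give
$$\Pr[T\ge n^\beta]\le n^{1+\psi(\beta)-\beta+o(1)} .$$
A stay with acceptance probability at most $n^{-\beta}$ lasts at least $n^\beta$ iterations with probability at least $1/4$. For $\beta\ge\beta^*$, Lemma 9 thus gives the matching lower bound. This proves part 3.

The function $1+\psi(\beta)-\beta$ is strictly decreasing. Hence $\Pr[T\ge n^\beta]=o(1)$ for $\beta>\beta^*$. For $\beta<\beta'<\beta^*$, Lemma 9 shows that with probability $1-o(1)$ the run meets an acceptance probability of at most $n^{-\beta'}$. The stay there exceeds $n^\beta$ with probability $1-o(1)$. This proves part 2.

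By part 3, $E[T]\ge n^{1+\psi(\beta)-o(1)}$ for every large constant $\beta$. Since $\psi(\beta)\to q/\chi$, the lower bound in part 1 follows.

For the upper bound, let $\mathcal D$ be the set of states with $a\le\rho^j/\Gamma$. For each $i\ge j$, cover $(\rho^{i+1}/\Gamma,\rho^i/\Gamma]$ by $O(\log n)$ intervals $(v/2,v]$ with $v\le\rho^i/\Gamma$. By Lemma 2, each interval contributes at most $2\Gamma\theta^i$ to the expectation in Lemma 3. So that lemma applies with $\eta=O(\theta^j\log n)$, which is at most $1/2$ for some $j=O(\log\log n)$.

States outside $\mathcal D$ have $a>\rho^{j+1}$, so
$$E[T]\le M(\rho^{j+1})+\tfrac12(E[T]+1).$$
Lemma 8 now gives $E[T]\le n^{1+q/\chi}\exp(O((\log\log n)^2))$. ∎

### 3.3 Growing Mutation Rates

A larger $\chi$ lowers the exponent $q/\chi$, but it makes it harder to preserve correct bits. The next theorem locates the balance.

**Theorem 10.** *Let $q>0$ be constant. On BinVal, each of the following holds with probability $1-o(1)$.*

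1. *If $1\le\chi\le n/2$, then $T\ge n\exp\big(\Omega(\chi+\frac{\log n}{\chi})\big)$.*
2. *If $\chi=\omega(1)$ and $\chi=o(\log n)$, then $T\le n\exp\big(O(\chi+\frac{\log n}{\chi})\big)$.*

*Thus, among $1\le\chi\le n/2$, the order of $\log(T/n)$ is smallest exactly for $\chi=\Theta(\sqrt{\log n})$.*

*Proof.* (1) Let $c>0$ be a small constant, and suppose first that $\chi\le c\sqrt{\ln n}$. Apply Lemma 9 with $\beta=1+\theta/2$. Since $\psi(\beta)\ge\theta$ and $n\rho\ge1$,
$$n\rho^{\beta-\psi(\beta)}\ge\rho^{-\theta/2}=\exp(\Omega(\log n/\chi)).$$
For small enough $c$, this is $\omega(\Lambda^\kappa)$. So with probability $1-o(1)$, the run meets an acceptance probability of at most $\rho^{1+\theta/2}$ and stays there for at least $\rho^{-1-\theta/4}=n\exp(\Omega(\log n/\chi))$ iterations. In this range $\chi=O(\log n/\chi)$.

Now let $\chi>c\sqrt{\ln n}$. A parent other than $1^n$ is mutated into $1^n$ with probability at most $p(1-p)^{n-1}\le2pe^{-\chi}$. Hence
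$$\Pr[T\le ne^{\chi/2}]\le2^{-n}+2\chi e^{-\chi/2}=o(1).$$
In this range $\log n/\chi=O(\chi)$.

(2) By (3) and Lemma 8,
$$E[\min(T,\rho^{-2})]\le\tau:=\Lambda^{16}n\rho^{-2\theta}=n\exp(O(\chi+\log n/\chi)).$$
We have $\tau\ln n=n^{1+o(1)}<\rho^{-2}$. Markov's inequality gives $\Pr[T\ge\tau\ln n]\le1/\ln n$. ∎

### 3.4 Discussion of the Theoretical Results

By Lemma 6, the algorithm needs only $O(n\log n)$ acceptances on BinVal under any constant noise. The polynomial loss comes entirely from waiting between them. In Lemma 9 the long wait occurs while a third of the parent's bits are still wrong. So the lower bounds of Theorem 5 do not depend on requiring the optimum to be evaluated correctly.

The slowdown does not need large weights. Theorem 4 covers $\sum_i ix_i$, and also every arbitrarily small perturbation of OneMax that makes the weights distinct. We do not claim that the exponent in Theorem 4(1) or the condition on $q$ in Theorem 4(2) is tight. Also, the upper bound in Theorem 10 holds with high probability and does not bound the mean.

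## 4 Conclusion

Ignoring noise keeps the $(1+1)$ EA polynomial on BinVal at every constant noise level, even when the noise flips more bits than the mutation. In this sense the expectation of [AD25] is confirmed. The constant-factor overhead seen on LeadingOnes, however, does not carry over to any linear function with distinct weights. On BinVal, the ratio of noise to mutation is added to the exponent of the expected runtime. The largest exponent attained by any linear function remains open.
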